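# Marginal Pseudo-Likelihood Learning of Large Hubs: Exact Recovery Is Not Monotone in the Sample Size

Claude

*Autonomous unpublished manuscript*

## Abstract

The marginal pseudo-likelihood (MPL) is a closed-form score for selecting the graph of a discrete Markov network. Its main reported weakness concerns hubs, since a binary node with $\Delta$ neighbors is assigned $2^\Delta$ parameters. Here we ask at which sample sizes the MPL identifies a large hub. We prove that polynomially many observations suffice for a class of non-chordal Ising models with hubs of unbounded degree, whereas the asymptotically equivalent pseudo information criterion needs exponentially many. More data can, however, destroy the correct answer. On a star with coupling $\beta$, the MPL-optimal graph is wrong throughout a window of sample sizes, and we determine both endpoints on the logarithmic scale. For weak coupling the window runs from $2^{\Delta/2}$ to $2^\Delta$, and for fixed coupling from $\Delta^{1+\log2/\log\cosh\beta}$ to $(2\cosh\beta)^\Delta$. Restricting the search to a prescanned graph space closes the window at the sharp threshold $\beta^3\sqrt\Delta=\sqrt{2/\pi}\,(\log2)^2$. We also locate the threshold for greedy hill climbing, which can miss almost every edge when the restricted optimum is exactly right.

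## 1. Introduction

Hubs are often the nodes of greatest interest in a dependence network. They are also awkward for scores built from conditional probability tables, whose sizes grow exponentially with the degree.

Pensar et al. (2014) introduced one such score, the marginal pseudo-likelihood (MPL). They proved its consistency in fixed dimension through an asymptotic equivalence with the pseudo information criterion (PIC) of Csiszár and Talata (2006). They also used a star graph to show that the MPL makes poor use of data around hubs, and returned to this drawback in their conclusions. Both observations suggest that a hub of degree $\Delta$ stays out of reach until the sample size $n$ exceeds $2^\Delta$.

Here we show that large hubs behave differently. The price that the MPL charges for a Markov blanket stops growing once the blanket separates all observations, while the rewards collected at the neighbors keep accumulating. A large hub can therefore be learned from a small sample. With a larger sample, the hub may become able to fit a table on some of its neighbors, and it then pays to discard the others. The probability of exact recovery can thus go from one to zero and back to one as $n$ increases.

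Sections 2 and 3 define the models and estimators. Section 4 treats the global optimum and reviews earlier work. Section 5 treats the two-phase procedure used in practice, and Section 6 concludes. The proofs are collected in the appendices.

## 2. Markov networks

Let $G^*=(V,E^*)$ be a graph on $d$ nodes, and let $mb^*(j)$ be the set of neighbors of $j$. We consider Ising models without external fields,

$$P(x)\propto\exp\Big(\sum_{\{i,j\}\in E^*}\theta_{ij}x_ix_j\Big),\qquad x\in\{-1,1\}^V,$$

and put $\beta=\min_{E^*}|\theta_{ij}|>0$. The *star* has hub $0$, leaves $\Lambda=\{1,\dots,\Delta\}$ and all couplings equal to $\beta$. For the star we always assume $\Delta^{-A}\le\beta\le A$, where $A$ is an arbitrary fixed constant.

The data consist of $n$ independent observations $x_1,\dots,x_n$. The model and $n$ may depend on $d$, and *with high probability* (w.h.p.) means with probability tending to one as $d\to\infty$. Throughout, $\varepsilon\in(0,1)$ is fixed and

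$$n\ge(d/\beta)^{2+\varepsilon}.\tag{1}$$

Logarithms are natural unless a base is shown, and $I$ denotes mutual information.

## 3. Structure learning

We use the default settings of Pensar et al. (2014), namely equivalent sample size one and a uniform graph prior. A set $S\subseteq V\setminus j$ divides the observations into *cells* according to their configurations on $S$. Let $K(S)$ be the number of occupied cells. The local MPL is

$$p(\mathbf x_j\mid\mathbf x_S)=\prod_{t=1}^n\frac{a_t+\alpha/2}{m_t+\alpha},\qquad\alpha=2^{-|S|}.\tag{2}$$

Here $m_t$ counts the earlier observations in the cell of $x_t$, and $a_t$ counts those among them that agree with $x_t$ at $j$. The product does not depend on the order of the observations. We work with the shifted scores

$$s_j(S)=\log p(\mathbf x_j\mid\mathbf x_S)+n\log2,\qquad s(G)=\sum_{j\in V}s_j(mb_G(j)).$$

Pensar et al. (2014) define three estimators.

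1. The *global optimum* $\hat G$ maximizes $s$ over all graphs.
2. The *restricted optimum* $\hat G_\vee$ maximizes $s$ over graphs with edges in a prescanned set $E_\vee$. The prescan maximizes each $s_j$ separately and keeps an edge if either endpoint selects it. Our results hold whether this is done exactly or by their greedy search from the empty blanket.
3. The *hill climbing estimator* $\hat G_{\rm HC}$ starts from the empty graph and makes the best improving single-edge change within $E_\vee$ until none remains.

For the first two, equality with $G^*$ means that $G^*$ is the unique maximizer, and inequality means that it is not a maximizer.

## 4. Marginal pseudo-likelihood of hubs

### 4.1 Derivation

If $K(S)=n$, every factor in (2) equals $1/2$, so $s_j(S)=0$ however large $S$ is. We then call $j$ *saturated*. The edges of a saturated hub are in effect decided by their other endpoints.

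To see informally when this breaks down on the star, define

$$I_k=I(X_0;X_1,\dots,X_k),\qquad J_k=I_{k+1}-I_k=I(X_0;X_{k+1}\mid X_1,\dots,X_k).$$

These depend only on $k$ and $\beta$. Suppose that the sample can support tables on $k$ variables. A saturated hub then gains about $nI_k$ by keeping only $k$ leaves. Each discarded leaf can use $k$ other leaves as a proxy for the hub, and so loses only about $nJ_k$. The critical blanket size is therefore

$$k_*=\min\{k:\ I_k\ge(\Delta-k)J_k\}.$$

### 4.2 Properties

Our first theorem shows that saturation gives exact recovery in networks with cycles and many hubs. Define the *effective degree* of $j$ as $\Delta_j=\sum_i\theta_{ij}^2/\max_i\theta_{ij}^2$. It equals the degree when the couplings at $j$ have equal magnitudes.

**Theorem 1.** *Fix $D\ge1$ and $\zeta>0$, and call a node a hub if its degree exceeds $D$. Assume that $0<\sum_i|\theta_{ij}|\le1-\zeta$ for all $j$, that no two hubs are adjacent, and that $\Delta_j/\log^2n\to\infty$ uniformly over hubs. Under (1), w.h.p. the maximizers of the MPL are exactly the graphs obtained from $G^*$ by adding any set of edges between hubs. In particular, $G^*$ is the unique maximizer with the fewest edges.*

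The proof is given in Appendix A.

As an example, take a grid with couplings $0.1$ and attach hubs of degree $\Delta\ge\log^3d$ with couplings $1/(2\Delta)$, at most two to each grid node. Then $n=d^5$ suffices, even if $\Delta$ is proportional to $d$.

The PIC cannot do this. Its local penalty is $2^k\log n$ at degree $k$. Deleting an edge at such a node saves at least $2^{k-1}\log n$ and costs at most $2n\log2$ in fit. Hence, for $n\ge16$, every PIC-optimal graph has maximum degree at most $\log_2n$.

The degree condition in Theorem 1 bounds $n$ from above. The next theorem shows that an upper bound is really needed.

**Theorem 2.** *Let $G^*$ be the star, assume (1), and put*

$$n_1=\Delta\,2^{k_*},\qquad n_2=(2\cosh\beta)^\Delta.$$

*Then, w.h.p.,*

- *(a) $\hat G=G^*$ if $n\le n_1^{1-\varepsilon}$;*
- *(b) $\hat G\ne G^*$ if $n_1^{1+\varepsilon}\le n\le n_2^{1-\varepsilon}$;*
- *(c) $\hat G=G^*$ if $n\ge n_2^{1+\varepsilon}$.*

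*Always $k_*\le\lceil\Delta/2\rceil$. If $\beta$ is fixed, then $n_1=\Delta^{\gamma+o(1)}$ with $\gamma=1+\log2/\log\cosh\beta$. If $\Delta\beta^2\to0$, then $n_1=2^{(1+o(1))\Delta/2}$ and $n_2=2^{(1+o(1))\Delta}$.*

The proof is given in Appendix B.

For small $\varepsilon$, the failure window (b) is present at every coupling. It is preceded by a range of exact recovery whenever $\beta\to0$, and for every fixed $\beta$ with $\cosh\beta<2$.

### 4.3 Related work

The consistency theorems for the MPL and its Gaussian and context-specific versions keep the graph fixed (Pensar et al., 2014, 2017; Leppä-aho et al., 2017). The difficulty with hubs has been studied by simulation, in the original article and by Schlüter et al. (2016). We know of no earlier result that locates the MPL optimum when the degrees grow.

Methods that assume a tree or pairwise interactions have stronger sample size guarantees on those classes (Chow and Liu, 1968; Barber and Drton, 2015; Klivans and Meka, 2017). Our results concern a score that assumes neither and has no degree bound.

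The closest idea is due to Csiszár and Shields (2000). They showed that a Bayesian estimator of Markov order is inconsistent for a uniform independent source, by using orders at which no context repeats. Saturation is the same mechanism, although here it helps the estimator.

The local MPL coincides with the BDeu score, whose behavior on sparse tables was examined by Suzuki (2017) and Scutari (2018). The upper bound in Lemma 1(a) below is a weak form of a standard BDeu pruning bound (de Campos and Ji, 2011; Correia et al., 2020). Nazaret and Blei (2024) observed experimentally that greedy equivalence search can deteriorate with more data. In Theorem 2 the deterioration affects the exact optimum.

## 5. MPL optimization

The prescan was introduced to save computation. On the star it also prevents leaves from using each other as proxies, which changes the thresholds. Put

$$\tau=\sqrt{2/\pi}\,(\log2)^2\approx0.383.$$

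**Theorem 3.** *Let $G^*$ be the star and assume (1). Then w.h.p. $E_\vee=E^*$, and each of the following conclusions holds w.h.p.*

- *(a) If $\liminf\beta^3\sqrt\Delta>\tau$, then $\hat G_\vee=G^*$, with no further condition on $n$. If $\limsup\beta^3\sqrt\Delta<\tau$, then $\hat G_\vee\ne G^*$ along some sequence $n=2^{(1+o(1))\Delta}$.*
- *(b) If $\liminf\beta^3\sqrt{\log_2n}>\tau$ or $n\ge2^{(1+\varepsilon)\Delta}$, then $\hat G_{\rm HC}=\hat G_\vee=G^*$.*
- *(c) If $\limsup\beta^3\sqrt{\log_2n}<\tau$, $n\le2^{(1-\varepsilon)\Delta}$ and $\log(1/\beta)=o(\log n)$, then $\hat G_{\rm HC}$ has at most $(1+o(1))\log_2n$ edges.*
- *(d) If $\Delta\beta^2\to0$ and $2^{(1/2+\varepsilon)\Delta}\le n\le2^{(1-\varepsilon)\Delta}$, then $\hat G_\vee\ne G^*$.*

The proof is given in Appendix C.

Since $E_\vee=E^*$, the restricted optimum is also correct in ranges (a) and (c) of Theorem 2. The table summarizes two cases, with exponents accurate up to $\varepsilon$.

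| Estimator | $\beta=1/2$, $n$ beyond $\Delta^2$ | $\beta=1/\Delta$, $n$ beyond $\Delta^4$ |
|---|---|---|
| $\hat G$ | wrong only between $\Delta^{6.77\ldots}$ and $(2.255\ldots)^\Delta$ | wrong only between $2^{\Delta/2}$ and $2^\Delta$ |
| $\hat G_\vee$ | correct | wrong only between $2^{\Delta/2}$ and $2^\Delta$ |
| $\hat G_{\rm HC}$ | correct | correct beyond $2^\Delta$, wrong at all superpolynomial $n$ below |

For instance, if $\beta=1/\Delta$ and $n=\lceil\Delta^{\log\Delta}\rceil$, the restricted optimum contains all $\Delta$ edges while hill climbing finds $O(\log^2\Delta)$. There is a simple remedy on the star. Run hill climbing a second time from the full graph $(V,E_\vee)$ and keep the higher score. W.h.p. this recovers the star whenever the restricted optimum does.

## 6. Conclusions

The MPL can identify a hub from exponentially fewer observations than its parameter count suggests, and it can lose the hub again when observations are added. Its asymptotic equivalence with the PIC gives no indication of either effect. The prescan has a statistical role as well, since it removes the failure window above a critical coupling of order $\Delta^{-1/6}$.

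These results are asymptotic and do not conflict with the published simulations on small hubs. We do not claim that (1) is necessary, and we have not treated the boundary cases. The absence of external fields also matters. A saturated node is predicted by a fair coin, so a biased hub would pay an additional price.

## Appendix A.

This appendix establishes uniform bounds on the local scores and then proves Theorem 1. Lemmas 1–3 apply both to the star and to the models of Theorem 1.

The positive constants $c,C$ depend only on fixed parameters and may change from line to line. All estimates are for large $d$. With $\varepsilon_0=\varepsilon/(2+\varepsilon)$, condition (1) gives

$$n\beta^2\ge d^2n^{\varepsilon_0},\qquad n\ge c\,d^{2+\varepsilon}.\tag{3}$$

Call the leaves of the star and the non-hubs of Theorem 1 *ordinary*. For some fixed $\delta\in(0,1/2)$, the full conditional probabilities of ordinary nodes lie in $[\delta,1-\delta]$, and

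$$\delta^{|S|}\le P(X_S=x_S)\le(1-\delta)^{|S|}\quad\text{for all }S,\ x_S.\tag{4}$$

For the star, (4) follows by conditioning on $X_0$. In Theorem 1 it follows from the chain rule. Define

$$\pi(S)=\max_{x_S}P(x_S),\qquad L_j(S)=\sum_{t=1}^n\log\big(2P(x_{t,j}\mid x_{t,S})\big),\qquad L_j^*=L_j(V\setminus j),$$

$$\psi(v)=\tfrac{1+v}2\log(1+v)+\tfrac{1-v}2\log(1-v)=\sum_{r\ge1}\frac{v^{2r}}{2r(2r-1)}.$$

Then $v^2/2\le\psi(v)\le v^2$. Every $X_j$ is uniform, so with $\mu=E(X_j\mid X_S)$ we have

$$EL_j(S)=nI(X_j;X_S)=nE\psi(\mu),\qquad E\big(L_j^*-L_j(S)\big)=nI(X_j;X_{V\setminus j}\mid X_S).$$

**Lemma 1.** *For any data, with $k=|S|$ and $K=K(S)$:*

- *(a) $-(n-K)\log(2^kn)\le s_j(S)\le(n-K)\log2$.*
- *(b) $s_j(S)\ge L_j(S)-2^k\log(3\cdot2^k\sqrt n)$.*
- *(c) If $x_{t,j}=f(x_{t,S})$ for some function $f$ and all but $\nu$ observations, then $s_j(S)\ge(n-K)\log2-\nu\log(2^{k+1}n)-(1+\log n)/2$.*

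**Proof.** The first observation in each cell contributes $1/2$ to (2). Every other factor lies in $[\alpha/(2n),1]$, which proves (a).

A cell with counts $a,b$ and size $m=a+b\ge1$ contributes

$$\frac{\mathrm B(a+\alpha/2,b+\alpha/2)}{\mathrm B(\alpha/2,\alpha/2)}\ge\frac\alpha4\,\mathrm B(a+\tfrac12,b+\tfrac12)\ge\frac{\alpha}{3\sqrt m}\max_p\,p^a(1-p)^b.$$

The first step uses $\alpha\le1$ and log-convexity of the gamma function. The second is the Krichevsky–Trofimov bound $\mathrm B(a+\frac12,b+\frac12)\ge\frac{\pi}{2\sqrt m}\max_pp^a(1-p)^b$ (Willems et al., 1995). This proves (b).

For (c), order each cell so that the observations agreeing with $f$ come first. Apart from the initial one, they have factors $(m+\alpha/2)/(m+\alpha)\ge e^{-\alpha/(2m)}$ for $m=1,2,\dots$. The terms $\alpha/(2m)$ sum to at most $(1+\log n)/2$ over the $1/\alpha$ cells. Bound the remaining factors as in (a). ∎

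Put $u_k=(k+3)\log d$. There are at most $d^{k+1}$ pairs $(j,S)$ with $|S|=k$. An estimate that fails with probability at most $Ce^{-u_k}$ for each pair therefore holds w.h.p. for all pairs at once.

**Lemma 2.** *W.h.p., for all $j$ and $S\subseteq V\setminus j$, with $k=|S|$:*

- *(a) $s_j(S)\le\min\{L_j(S),L_j^*\}+u_k$.*
- *(b) $n-K(S)\le6n^2\pi(S)+2u_k$.*
- *(c) $|Y-EY|\le C(\sqrt{u_kEY}+u_k)$ when $Y$ is $K(S)$, the size of a cell of $S$, or $L_j^*-L_j(S)$ with $j$ ordinary.*
- *(d) $|Y-EY|\le C(\sqrt{u_kEY}+(k+1)u_k)$ when $Y=L_j(S)$.*

**Proof.** Expression (2) is a probability mass function in $\mathbf x_j$. Hence $e^{s_j(S)-L_j(S)}$ and $e^{s_j(S)-L_j^*}$ have mean one, and Markov's inequality gives (a).

Each observation enters an occupied cell with conditional probability at most $n\pi(S)$. Thus $n-K(S)$ is dominated by a binomial variable $Z$ of mean at most $n^2\pi(S)$. The Chernoff bound $P(Z\ge v)\le2^{-v}$ for $v\ge6EZ$ gives (b).

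Parts (c) and (d) are Bernstein's inequality, with an additional union bound over the $2^k$ cells. It applies to $K(S)$ because occupancy indicators are negatively associated (Dubhashi and Ranjan, 1998). For ordinary $j$, the summands of $L_j^*-L_j(S)$ are log-ratios of probabilities in $[\delta,1-\delta]$. They are bounded, and by Pinsker's inequality their second moment is at most $C$ times their mean. The summands $\log(1+X_j\mu)$ of $L_j(S)$ are bounded in absolute value by $C(k+1)$, by (4). Their second moment is at most $CE\mu^2\le CE\psi(\mu)$. ∎

**A bound for large tables.** Condition on $\mathbf x_{V\setminus j}$. In a given occupied cell, let $P$ be the law of the values of $X_j$, and let $Q$ be the law defined by (2). For $0<\sigma<1$ put $r_\sigma=\sum_yQ(y)^\sigma P(y)^{1-\sigma}$. Then

$$E\big(e^{\sigma(s_j(S)-L_j^*)}\mid\mathbf x_{V\setminus j}\big)=\prod_{\text{cells}}r_\sigma.\tag{5}$$

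Consequently, w.h.p. for all $j$ and $S$,

$$s_j(S)\le L_j^*+2\sum_{\text{cells}}\log r_{1/2}+2u_k.\tag{6}$$

By Hölder's inequality, $r_\sigma\le1$, and merging outcomes cannot decrease $r_\sigma$. We use three such mergers.

**(R1)** The first value in a cell is uniform under $Q$. If it has mean $v$ under $P$, then $r_{1/2}\le(\sqrt{1+v}+\sqrt{1-v})/2\le e^{-v^2/8}$.

For the other two, let $j$ be ordinary and $S\supseteq mb^*(j)$. The $m$ values in a cell are then independent, with a common success probability $p\in[\delta,1-\delta]$.

**(R2)** If $m\ge2$ and $\alpha\le\delta$, then $r_{1/2}\le e^{-c}$. Indeed, the first two values differ with probability at most $\delta/2$ under $Q$ and at least $\delta$ under $P$.

**(R3)** For fixed $\sigma$, we have $r_\sigma\le Cm^{-\sigma/2}$. The beta prior density is at most $1/(\vartheta(1-\vartheta))$, so $Q$ gives a count $0<a<m$ probability at most $\binom ma\mathrm B(a,m-a)=m/(a(m-a))$. Group the counts in $[\delta m/2,(1-\delta/2)m]$ by $i=\lfloor|a-mp|/\sqrt m\rfloor$. Group $i$ has $Q$-probability at most $C/\sqrt m$, and $P$-probability at most $2e^{-2i^2}$ by Hoeffding's inequality. The remaining counts have $P$-probability at most $2e^{-\delta^2m/2}$. Summing over the groups proves the claim.

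**Lemma 3.** *W.h.p., $s_j(S)<s_j(mb^*(j))$ for every ordinary $j$ and every $S\supsetneq mb^*(j)$.*

**Proof.** Let $b=|mb^*(j)|\ge1$ and $k=|S|$. Lemma 1(b) gives

$$s_j(mb^*(j))\ge L_j^*-2^{b-1}\log n-C.\tag{7}$$

Let $k_0$ be a large constant and $k_1=\log n/(2\log(1/\delta))$.

*Case $k\le k_0$.* W.h.p. all cells have size at least $cn$. On this event, (5), (7) and (R3) bound the conditional failure probability by $Cn^{-\sigma(2^k-2^b)/2}\le Cn^{-\sigma(k-b)}$. For each value of $k-b\ge1$ there are at most $d^{2(k-b)}$ pairs $(j,S)$. Choose $\sigma$ with $\sigma(2+\varepsilon)>2$ and apply (3).

*Case $k_0<k\le k_1$.* By (4) and Lemma 2(c), all cells have size at least $\sqrt n/2$. Then (6) and (R3) give $s_j(S)\le L_j^*-2^k(\log n)/5+2u_k$. This is below (7) when $k_0$ is large.

*Case $k>k_1$.* For some configuration of $mb^*(j)$, the conditional mean of $X_j$ is at least $\tanh\beta\ge c\beta$. At least $cn$ observations have this configuration. If half of them are alone in their cells, (R1) gives $\sum\log r_{1/2}\le-cn\beta^2$.

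Otherwise, at least $cn$ observations share a cell. Every cell has size at most $C(n(1-\delta)^k+u_k)$, so (R2) gives

$$\sum\log r_{1/2}\le-c\min\{(1-\delta)^{-k},\,n/u_k\}.$$

By (3) and $k_1<k\le d$, each of $n\beta^2$, $(1-\delta)^{-k}$ and $n/u_k$ is of larger order than $u_k+\log n$. Hence (6) is again below (7). ∎

**Proof of Theorem 1.** Put $\Theta_j(S)=\sum_{i\in mb^*(j)\setminus S}\theta_{ij}^2$.

Let $j$ be ordinary and $i\in mb^*(j)\setminus S$. Given all other variables, $X_i$ takes each value with probability at least $\delta$, and flipping it changes the conditional probability of $X_j$ by at least $c|\theta_{ij}|$. The chain rule and Pinsker's inequality give

$$I(X_j;X_{V\setminus j}\mid X_S)\ge I(X_j;X_i\mid X_{V\setminus\{i,j\}})\ge c\,\theta_{ij}^2.$$

There are at most $D$ such $i$. By Lemma 2(a,c), Lemma 3, (3) and (7),

$$s_j(S)-s_j(mb^*(j))\le-cn\Theta_j(S),\tag{8}$$

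and the left side is negative unless $S=mb^*(j)$.

Now let $j$ be a hub. Its degree is at least $\Delta_j$, so (4) and a union bound show that w.h.p. all hubs are saturated by their true blankets. Thus $s_j(S)=0$ for all $S\supseteq mb^*(j)$. We claim that, uniformly over all other $S$,

$$s_j(S)\le o(n\Theta_j(S)).\tag{9}$$

Choose $k_2=O(\log n)$ with $n^2(1-\delta)^{k_2}\le1$. If $|S|\ge k_2$, Lemmas 1(a) and 2(b) give $s_j(S)\le Cd\log d=o(n\beta^2)$, which implies (9).

For $|S|<k_2$ we use the standard Dobrushin coupling. Run Gibbs samplers conditioned on $X_S=x_S$ and on $X_S=-x_S$, updating the same random site with an optimal coupling. In a stationary law of the pair, let $p_i$ be the probability of disagreement at $i$. Then $p_i\le\sum_l|\theta_{il}|p_l$ for $i\notin S$. Summing gives $\sum_ip_i\le|S|/\zeta$.

With $\bar\theta=\max_i|\theta_{ij}|$, symmetry now yields $|E(X_j\mid x_S)|\le p_j\le\bar\theta k_2/\zeta$. Therefore

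$$I(X_j;X_S)\le C\bar\theta^2\log^2n,\qquad\text{while}\qquad\Theta_j(S)\ge\bar\theta^2(\Delta_j-k_2).$$

Lemma 2(a,d) gives $s_j(S)\le2nI(X_j;X_S)+C\log^3n$, and (9) follows.

Finally, sum (8) and (9) over the nodes of any graph $G$. Each true edge missing at a hub is also missing at an ordinary node. Hence $s(G)\le s(G^*)$, with equality exactly when every ordinary node has its true blanket. ∎

## Appendix B.

From here on, $G^*$ is the star. Put

$$\rho=\tanh\beta,\qquad\iota=J_0=\psi(\rho),\qquad z_k=(\cosh\beta)^{-k},\qquad U=\Delta\log\Delta.$$

Let $\kappa_k=EK(S)$ for a set $S$ of $k$ leaves. We have $c\beta^2\le\iota\le C\beta^2$, $u_k\le CU$ and $\pi(S)\le((1+\rho)/2)^{|S|}$. A configuration of $k$ leaves with sum $M$ has probability

$$2^{-k}z_k\cosh(\beta M).\tag{10}$$

**Lemma 4.** *The sequence $J_k$ is nonincreasing, and*

$$\frac{c\beta^2z_k}{1+\beta\sqrt k}\le J_k\le C\beta^2z_k,\qquad\log2-I_k\le Cz_k,\qquad\kappa_k\ge\tfrac12\min\{2^k,nz_k\}.$$

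*The majority of $k$ leaves, with ties broken arbitrarily, differs from $X_0$ with probability at most $z_k$. If $\Delta\beta^2\to0$, then $J_k\sim\beta^2/2$ uniformly for $k\le\Delta$.*

**Proof.** Monotonicity follows from $J_k=H(X_{k+1}\mid X_1,\dots,X_k)-H(X_1\mid X_0)$ and exchangeability. The posterior mean of $X_0$ is $\mu=\tanh(\beta M)$, so $J_k=E[\psi(\rho)-\psi(\rho\mu)]$. Inserting $1-\mu^2\le1-\mu^{2r}\le r(1-\mu^2)$ in the series for $\psi$ gives

$$\tfrac12\rho^2E(1-\mu^2)\le J_k\le\tfrac12\beta\rho\,E(1-\mu^2).$$

By (10), $E(1-\mu^2)=z_kE_0\operatorname{sech}(\beta M)$, where $E_0$ refers to independent uniform signs. The last expectation lies in $[1-k\beta^2/2,1]$. It is also at least $cP_0(|M|\le1+1/\beta)\ge c/(1+\beta\sqrt k)$. This proves the statements on $J_k$.

The majority error is $E(1-|\mu|)/2\le z_k$. In particular $I_k\to\log2$ as $k\to\infty$, so $\log2-I_k=\sum_{i\ge k}J_i\le Cz_k$. The bound on $\kappa_k$ follows from (10) and $1-(1-p)^n\ge\frac12\min\{1,np\}$. ∎

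For a leaf $j$ and a set $S$ of $k$ other leaves, put $\lambda_j(S)=s_j(\{0\})-s_j(S)$. Let $\lambda$ be the minimum over all such $j$ and $S$. Lemma 2(a,c) and (7) give the first bound below, and (6), (R1) and (7) give the second:

$$\lambda_j(S)\ge nJ_k-C\sqrt{nJ_ku_k}-C(u_k+\log n),\tag{11}$$

$$\lambda_j(S)\ge c\beta^2K(S)-C(u_k+\log n).\tag{12}$$

Lemmas 1(b) and 2(a,c) also give

$$s_j(\{0\})=n\iota+O(\sqrt{n\iota\log n}),\qquad s_j(\varnothing)=O(\log n).\tag{13}$$

**Lemma 5.** *W.h.p., $\{0\}$ is the unique maximizer of $s_j$ for every leaf $j$.*

**Proof.** By Lemma 3 it suffices to show $\lambda>0$. If $k>\log^2n$, Lemma 2(b) gives $K(S)\ge n/2$, so (12) is positive by (3).

For $k\le\log^2n$ we have $u_k=O(\log^3n)$. Let $k'$ be the largest integer with $(2\cosh\beta)^{k'}\le n$. Then $\beta^22^{k'}\ge n^c$. Indeed, if $\beta^2\le\varepsilon_0/2$, this follows from $2^{k'}\ge n^{1-\beta^2}/2$ and (3). Otherwise it follows from $\beta\ge c$ and $k'\ge c\log n$.

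For $k\le k'$, Lemma 4 gives $nJ_k\ge c\beta^22^{k'}/\sqrt{\log n}$, so (11) is positive. For $k>k'$, passing to a subset of size $k'$ gives $K(S)\ge c2^{k'}$, so (12) is positive. ∎

**Proof of Theorem 2.** By passing to subsequences, we may assume that $\beta$ converges.

*Size of $k_*$.* Since $I_k\ge kJ_k$, we have $k_*\le\lceil\Delta/2\rceil$. If $\lim\beta>0$, Lemma 4 and $\iota\le I_k\le\log2$ for $k\ge1$ give $k_*\sim\log\Delta/\log\cosh\beta$. If $\beta\to0$, then $I_k\le k\iota$ and $J_k\ge\iota\Delta^{-o(1)}$ for $k=O(\log\Delta)$, so $k_*/\log\Delta\to\infty$. If $\Delta\beta^2\to0$, the last part of Lemma 4 gives $k_*\sim\Delta/2$.

*A sufficient condition for recovery.* Let $T$ be the blanket of the hub in a competing graph. By Lemma 3, $\hat G=G^*$ as soon as

$$s_0(T)-s_0(\Lambda)<(\Delta-|T|)\,\lambda\quad\text{for all }T\subsetneq\Lambda.\tag{14}$$

*Part (a), $\lim\beta>0$.* Here $n\le\Delta^{\gamma(1-\varepsilon)+o(1)}$. Take $k_1=\lfloor(1-\varepsilon/2)\log\Delta/\log\cosh\beta\rfloor$. Both $nz_{k_1}$ and $2^{k_1}$ are then at least $n\Delta^{-1+\varepsilon/2}$.

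Use (11) for $k\le k_1$. For $k>k_1$, use (12), bounding $K(S)$ through a subset of size $k_1$. Lemmas 2(c) and 4 give $\lambda\ge n\Delta^{-1+\varepsilon/4}$.

Since $n$ is polynomial in $\Delta$, w.h.p. $K(\Lambda)=n$ and $s_0(\Lambda)=0$. If $|T|\ge\Delta/2$, Lemmas 1(a) and 2(b) give $s_0(T)\le CU<\lambda$. Otherwise $s_0(T)\le n\log2<\Delta\lambda/2$. Thus (14) holds.

*Part (a), $\beta\to0$.* Put $k_1=\lfloor(1-\varepsilon/2)k_*\rfloor$ and $k_2=k_*-1$. The definition of $k_*$ gives $J_{k_1}\ge J_{k_2}\ge\iota/\Delta$. Hence $U=o(nJ_{k_1})$ by (3). The same definition gives

$$\frac{I_{k_1}}{(\Delta-k_1)J_{k_1}}\le\frac{I_{k_1}}{I_{k_2}}\cdot\frac{J_{k_2}}{J_{k_1}}.$$

Both factors on the right are at most one. If $k_*\beta^2\to\infty$, the second tends to zero by Lemma 4. If $k_*\beta^2$ is bounded, then $J_{k_2}\ge c\iota$, so $I_{k_2}-I_{k_1}\ge ck_2\iota\ge cI_{k_2}$. Along a further subsequence, therefore,

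$$I_{k_1}\le(1-c)(\Delta-k_1)J_{k_1}.\tag{15}$$

For $|S|>k_1$ we have $n\pi(S)\le2^{-(\varepsilon/2-o(1))k_*}=\Delta^{-\omega(1)}$, meaning smaller than every fixed power of $\Delta$. Lemmas 1(a) and 2(b) then give $s_j(S)\le o(nJ_{k_1})$ for every node $j$. With (11) and (13), this yields

$$\lambda\ge(1-o(1))\,nJ_{k_1}.$$

Markov's inequality for $n-K(\Lambda)$ and Lemma 1(a) give $s_0(\Lambda)\ge-n\Delta^{-\omega(1)}$ w.h.p. This proves (14) for $|T|>k_1$. For $|T|\le k_1$, Lemma 2(a,d) gives $s_0(T)\le nI_{k_1}+o(\Delta nJ_{k_1})$, and (14) follows from (15).

*Part (c).* Lemma 4 gives $nJ_\Delta\ge\Delta^{-C}2^\Delta n/n_2\ge2^\Delta n^c$. By (11), $\lambda\ge2^\Delta n^c/2$. Lemmas 2(a) and 1(b) give $s_0(T)-s_0(\Lambda)\le C2^\Delta\log n$, so (14) holds.

*Part (b), the competitor.* Let $k<\Delta$ be even with $2^k\le n$. Arrange the leaves in a cycle and join each to its $k/2$ nearest leaves on either side. Join the hub to a fixed set $T$ of $k$ leaves. Call this graph $G_k$ and its blankets $S_j$. Lemmas 1(b) and 2(a) give

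$$s(G_k)-s(G^*)\ge L_0(T)-s_0(\Lambda)-\sum_{j\in\Lambda\setminus T}\big(L_j^*-L_j(S_j)\big)-C\Delta2^k\log n.\tag{16}$$

*Part (b), $\beta\to0$.* Choose the even $k\in\{k_*+1,k_*+2\}$. Both $2^k/n$ and $n\pi(\Lambda)$ are $\Delta^{-\omega(1)}$. By Lemmas 1(a) and 2, the right side of (16) is at least

$$n\big(g(k)-\Delta^{-\omega(1)}\big),\qquad g(i)=I_i-(\Delta-i)J_i.$$

Since $J_i$ is nonincreasing, $g(i+1)-g(i)\ge2J_i$ for $i<\Delta$. Hence $g(k)\ge2J_{k_*}$. By Lemma 4 and $J_{k_*-1}\ge\iota/\Delta$, this is at least $\Delta^{-C}$. Thus $G_k$ beats the star.

*Part (b), $\lim\beta>0$.* The variable $n\log2-L_0(T)$ is nonnegative with mean at most $Cnz_k$, so it is at most $\Delta nz_k$ w.h.p. Each summand in (16) is at most $2nJ_k+Cu_k$. Applying Lemma 1(a) to $s_0(\Lambda)$ gives

$$s(G_k)-s(G^*)\ge K(\Lambda)\log2-C\Delta\big(nz_k+2^k\log n\big).\tag{17}$$

Fix $c_0>0$ so small that $K(\Lambda)=n$ w.h.p. whenever $n\le e^{c_0\Delta}$. In that range, take an even $k=(1+\varepsilon/2)\log\Delta/\log\cosh\beta+O(1)$. Then $\Delta z_k\to0$. Also $\Delta2^k\log n=o(n)$, because $n\ge\Delta^{\gamma(1+\varepsilon)-o(1)}$. Hence (17) is positive.

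If $n>e^{c_0\Delta}$, take the largest even $k$ with $(2\cosh\beta)^k\le n$. Then $c\Delta\le k\le(1-\varepsilon)\Delta$, and the subtracted term in (17) is at most $C\Delta^22^k$.

Let $r=\lfloor\eta\Delta\rfloor$ for a small fixed $\eta<\varepsilon$. Let $M$ be the least integer of the parity of $k+r$ with $\beta M\ge r\log(4\cosh\beta)$, so that $M\le Cr$. By (10), every configuration of $k+r$ leaves with sum $M$ has probability at least $(2\cosh\beta)^{-k}\ge1/n$. For small $\eta$, the number of these configurations is at least

$$\frac{2^{k+r}e^{-(k+r)\psi(M/(k+r))}}{k+r+1}\ge\frac{2^{k+r}e^{-Cr^2/k}}{k+r+1}\ge2^{k+r/2}.$$

Lemma 2(c) gives $K(\Lambda)\ge c2^{k+r/2}$, so (17) is again positive. ∎

## Appendix C.

It remains to prove Theorem 3. By Lemma 5, every leaf selects $\{0\}$ in an exact prescan. A greedy prescan selects the same set in its first step and then stops. The hub can select only leaves, so $E_\vee=E^*$ w.h.p.

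The restricted graph space is thus indexed by the hub's blanket $T\subseteq\Lambda$. Up to a term independent of $T$, the score is

$$F(T)=s_0(T)+\sum_{j\in T}\big(s_j(\{0\})-s_j(\varnothing)\big)=s_0(T)+n\iota|T|+o(n\iota).\tag{18}$$

The error is uniform in $T$, by (13) and (3). We again assume that $\beta$ converges. Put $h=\log2-\iota=\log(2\cosh\beta)-\beta\rho$, and let $\Phi$ be the standard normal distribution function.

**Lemma 6.** *Uniformly over $k\le\Delta$ with $k\ge c\log n$ and $\beta\ge ck^{-3/8}$:*

- *(a) W.h.p., $s_0(T)=(n-\kappa_k)\log2+o(n\iota)$ for all $T$ of size $k$.*
- *(b) $\displaystyle\kappa_{k+1}-\kappa_k\le(1+o(1))\,\frac{n(\log2+2\beta)}{\beta\sqrt{2\pi k(1-\rho^2)}}$.*
- *(c) If $\beta\to0$, then $\displaystyle\frac{\kappa_k}n=\Phi\Big(\frac{kh-\log n}{\beta\sqrt k}\Big)+o(1)$.*

**Proof.** Apply Lemma 1(a,c) with the majority rule. By Lemma 4 and Bernstein's inequality, w.h.p. $\nu\le C(nz_k+u_k)$ for all $T$. With Lemma 2(c), the error in (a) is at most $C(\sqrt{nu_k}+knz_k+ku_k)$. This is $o(n\iota)$ by (3), since $\iota\ge ck^{-3/4}$ and $z_k\le e^{-ck^{1/4}}$.

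Let $W=-\log P(X_1,\dots,X_k)$ and

$$f(p)=\frac{1-(1-p)^n}{np}=\frac1n\sum_{i=0}^{n-1}(1-p)^i.$$

Then $\kappa_k=nEf(e^{-W})$. By symmetry we may condition on $X_0=1$, so that $M$ is a sum of $k$ independent signs of mean $\rho$. Outside an event of probability $e^{-ck\beta^2}$ we have $M\ge k\rho/2$, and then (10) gives

$$W=kh-\beta(M-k\rho)+\log2+o(1).\tag{19}$$

Adding a leaf splits each cell in two. Since $1-(1-p)^n$ is concave, an even split maximizes the expected occupancy. The function $w\mapsto f(e^{-w})$ on $[0,\infty)$ is the distribution function of a variable $Z$, which we take independent of $W$. Hence

$$\frac{\kappa_{k+1}-\kappa_k}n\le E\big[f(e^{-W}/2)-f(e^{-W})\big]=P(W<Z\le W+\log2).$$

Given $Z$, relation (19) leaves at most $(\log2+o(1))/(2\beta)+1$ values of $M$. By the binomial local limit theorem, each has probability at most $(2+o(1))/\sqrt{2\pi k(1-\rho^2)}$. The exceptional event is negligible, which proves (b).

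Finally, $f(e^{-w})$ tends to $1$ as $w-\log n\to\infty$ and to $0$ as $w-\log n\to-\infty$. Since $\beta\sqrt k\to\infty$, part (c) follows from (19) and the central limit theorem. ∎

**Lemma 7.** *Let $\ell\to\infty$ with $\limsup\beta^3\sqrt\ell<\tau$ and $\log(1/\beta)=o(\ell)$. There is an integer sequence $w=o(\ell)$, determined by the sequences $\ell$ and $\beta$, with the following property. If $\bar k=\lfloor(\log n)/h\rfloor\sim\ell$ and $\bar k+w\le\Delta$, then w.h.p. $F(T)>F(T')$ whenever $|T|=\bar k-w$ and $|T'|=\bar k+w$.*

**Proof.** Here $\beta\to0$, so $\iota\sim\beta^2/2$ and $h\to\log2$.

If $\beta\ge\ell^{-3/8}$, take $w=\lfloor v\beta\sqrt\ell/\log2\rfloor$ with $v>0$ fixed. Lemma 6(a,c) and (18) give

$$\frac{F(T)-F(T')}n=\big(\Phi(v)-\Phi(-v)\big)\log2-\frac{v\beta^3\sqrt\ell}{\log2}+o(1).$$

As $v\to0$, the ratio $(\Phi(v)-\Phi(-v))/v$ tends to $\tau/(\log2)^2$. The difference is therefore positive for small $v$.

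If $\beta<\ell^{-3/8}$, put $a=\beta\ell+\log\ell+\log(1/\beta)$ and $b=\min\{\ell,\beta^{-2}\}$. Then $a=o(b)$, and we take $w=\lceil\sqrt{ab}\rceil$. Since $\bar k=\log_2n+o(w)$ and $\beta\ell=o(w)$, both $2^{|T|}/n$ and $n\pi(T')$ are at most $2^{-w/2}=o(\iota/\log n)$. Lemmas 1(a,b) and 2(b,d) give

$$s_0(T')\le o(n\iota),\qquad s_0(T)\ge\tfrac12nI_{\bar k-w}-o(n\iota).$$

By Lemma 4, $J_i\ge c\iota$ for $i\le\beta^{-2}$, so $I_{\bar k-w}\ge cb\iota$. As $w=o(b)$, the claim follows from (18). ∎

**Proof of Theorem 3.** Fix $\eta>0$. Let $|T|=k\ge c\log n$ with $\beta^3\sqrt k\ge(1+\eta)\tau$, and let $i\notin T$. We claim that

$$F(T\cup i)-F(T)=n\iota-(\kappa_{k+1}-\kappa_k)\log2+o(n\iota)>0.\tag{20}$$

The equality is Lemma 6(a) with (18). If $\beta\to0$, Lemma 6(b) bounds the subtracted term by

$$(1+o(1))\frac{n(\log2)^2}{\beta\sqrt{2\pi k}}\le\frac{1+o(1)}{1+\eta}\,n\iota.$$

If $\lim\beta>0$, that term is $o(n)$ while $\iota\ge c$. This proves (20).

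*Part (b).* Under either hypothesis, $\iota\ge(\log n)^{-C}$. For $k<(1-\eta)\log_2n$, Lemmas 1(b) and 2(a,d) and $I_{k+1}\ge I_k$ give

$$s_0(T\cup i)-s_0(T)\ge-C(2^k+\sqrt n)\log n=-o(n\iota).$$

Hence $F(T\cup i)>F(T)$. For small $\eta$, this covers every $k<\Delta$ if $n\ge2^{(1+\varepsilon)\Delta}$. Under the other hypothesis, (20) covers the remaining $k$. Thus $F$ is strictly increasing under inclusion, and $\Lambda$ is its only local maximum.

*Part (a).* Suppose that $\liminf\beta^3\sqrt\Delta>\tau$. By (b) we may assume $\log n\le C\Delta$. For small $\eta$, (20) gives $F(T)<F(\Lambda)$ when $(1-\eta)\Delta\le|T|<\Delta$. For smaller $T$,

$$F(T)\le n\log2+(1-\eta)\Delta n\iota+o(n\iota).$$

Lemma 6(a) gives $F(\Lambda)\ge\Delta n\iota-o(n\iota)$, which is larger because $\Delta\iota\to\infty$.

If instead $\limsup\beta^3\sqrt\Delta<\tau$, apply Lemma 7 with $\ell=\Delta$ and $n=\lceil e^{h(\Delta-w)}\rceil$. Then $\bar k+w=\Delta$, so a proper subset beats $\Lambda$.

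*Part (c).* Apply Lemma 7 with $\ell=\log_2n$. Hill climbing starts from the empty set, changes one element at a time and increases $F$. To reach size $\bar k+w$ it would first have to visit a set of size $\bar k-w$, whose score is higher. It therefore stops with fewer than $\bar k+w=(1+o(1))\log_2n$ edges.

*Part (d).* Take $|T|=k=\lfloor(1+\varepsilon)\Delta/2\rfloor$. Lemmas 1 and 2 give $s_0(T)\ge nI_k-ne^{-c\Delta}$ and $s_0(\Lambda)\le ne^{-c\Delta}$. By Lemma 4, $I_k\sim k\iota$. Hence $F(T)-F(\Lambda)\ge n\iota(2k-\Delta-o(\Delta))>0$. ∎
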